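\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{The order of market regimes in recursive utility optimization with concave coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. An investor passes through several market regimes, each for a given length of time. We ask whether their order matters. A regime consists of a wealth drift $b(x,q)$ and a utility generator $f(z)$, both deterministic, concave and positively homogeneous. Terminal utilities are increasing, concave and $O(x^p)$ for some $p<1$. Investors with power utility are indifferent to the order, but their portfolios determine when all other investors agree. For two regimes in which risk is taken, we prove that one order is at least as good as the other, for all utilities, durations and initial wealths, if and only if the power investor's risk exposure in the earlier regime, divided by that in the later one, is nondecreasing in risk aversion. For example, in the one-stock model with all other parameters fixed, a given collection of borrowing rates is best met in decreasing order. For piecewise linear coefficients and horizon $T$, multiplying the initial wealth by $O(1+T)$ compensates every investor for any reordering. As a bound uniform over utilities, this rate is sharp.

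\textbf{Key words}. recursive utility, nonlinear wealth equation, borrowing rate, rearrangement in time, nonlinear semigroup

\textbf{Mathematics Subject Classification (2020)} 91G10 93E20 60H10

\section{Introduction}

Utility maximization in a frictionless market with deterministic coefficients is classical; see Karatzas, Lehoczky and Shreve \cite{KLS}. The value depends on the market only through the time integrals of the interest rate and of the squared market price of risk. Good and bad periods can therefore be permuted without affecting any investor who cares only about terminal wealth.

Frictions make the wealth equation nonlinear. Cvitani\'c and Karatzas \cite{CK} treated a higher rate for borrowing, and Cuoco and Cvitani\'c \cite{CC} treated a large investor. Ambiguity makes the utility equation nonlinear, as in the K-ignorance model of Chen and Epstein \cite{CE}. For optimization with nonlinear utility equations, see El Karoui, Peng and Quenez \cite{EPQ} and Heyne, Kupper and Tangpi \cite{HKT}. Ji and Shi \cite{JS} allow both equations to have concave, nonsmooth coefficients, and solve three cases with K-ignorance and power utility. When the parameters in these cases are deterministic, the values again depend only on time integrals. Is this a property of the markets, or of power utility? If the order matters for other utilities, should a period of expensive credit come early or late?

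One might expect the answer to depend on whether relative risk aversion rises or falls with wealth. For borrowing rates it does not, and there is an exact criterion for such agreement. We consider deterministic, concave, positively homogeneous coefficients $b(x,q)$ and $f(z)$, and call such a pair a regime. Let $\hat\pi_i(\rho)$ be the optimal volatility vector per unit of wealth in regime $i$ for constant relative risk aversion $\rho$, and suppose that it is nonzero. Theorem \ref{main} shows that all investors weakly prefer regime 1 before regime 2, whatever the durations, if and only if
\[
\rho\longmapsto |\hat\pi_1(\rho)|/|\hat\pi_2(\rho)|\quad\text{is nondecreasing.}
\]
Thus the regime in which demand responds less to risk aversion should come first. For a regular class of utilities, the theorem also identifies all cases of equality.

We then ask how much the order can be worth. The cost of a friction, measured as a factor on initial wealth, is typically exponential in the horizon $T$. The cost of its timing is $O(1+T^{3/2})$ for any fixed finite set of regimes, and $O(1+T)$ if their coefficients are piecewise linear (Theorem \ref{size}). Both bounds are uniform over utilities. The second rate is attained in the borrowing model, by utilities that depend on $T$ (Theorem \ref{sharp}).

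We have not found these questions in the literature. The closest economic work concerns the benefit of deciding after a risk is resolved (Spence and Zeckhauser \cite{SZ}) and the effect of later flexibility on present risk taking (Gollier, Lindsey and Zeckhauser \cite{GLZ}). A Jensen argument in this spirit settles the case where one period is frictionless (Proposition \ref{jensen}), but it does not compare two nonlinear periods. Hu \cite{Hu} showed that iterated sublinear expectations can be interchanged only in exceptional cases. Exact commutation of first-order Hamilton--Jacobi semigroups was studied by Barles and Tourin \cite{BT}. Our criterion concerns a one-sided inequality between second-order semigroups.

The proofs use three earlier ideas. The first is that the risk aversion of the value function solves an autonomous equation. In a frictionless market this is Black's equation; see Xia \cite{Xia} and K\"allblad and Zariphopoulou \cite{KZ}. The second is Nisio's \cite{Ni} view of a control semigroup as an envelope of simpler ones. Our criterion says that regime 2 is an envelope of copies of regime 1, run at different speeds and with added interest, and each copy commutes with regime 1. The third is Cover's \cite{Co} idea of dividing wealth among constantly rebalanced portfolios at a polynomial cost.

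Section 2 sets up the problem. Section 3 proves the criterion and the upper bounds. Section 4 returns to the three cases of \cite{JS} and proves sharpness.

\section{Formulation of the problem}

\subsection{The wealth process}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. Write $M^2$ for the progressively measurable processes $q$ with $E\int_0^T|q_t|^2dt<\infty$, where $|\cdot|$ is the Euclidean norm.

\begin{definition}
A regime is a pair $\cR=(b,f)$ of concave functions $b:\R\times\R^d\to\R$ and $f:\R^d\to\R$ that are positively homogeneous of degree one. A schedule is a finite list $\cS=((\cR_1,t_1),\dots,(\cR_n,t_n))$ of regimes and durations, in chronological order. Its horizon is $T=\sum_it_i$. Two schedules are rearrangements of each other if they spend the same total time in each regime.
\end{definition}

Such functions $b,f$ are Lipschitz and superadditive. Let $(b_t,f_t)$ be the regime in force at time $t$. As in the backward formulation of \cite{JS}, the portfolio is represented by the volatility $q$ of wealth:
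\begin{equation}\label{wealth}
dX_t=b_t(X_t,q_t)\,dt+q_t\cdot dW_t,\qquad X_0=x>0.
\end{equation}

\begin{example}\label{ex}
Take one stock with unit volatility and expected return $\mu$, a lending rate $r$, a borrowing rate $R\ge r$, a price impact $\varepsilon\ge0$ and an ambiguity level $K\ge0$. Then
\[
b(x,q)=rx+(\mu-r)q-(R-r)(q-x)^+-\varepsilon|q|,\qquad f(z)=-K|z|.
\]
\end{example}

\subsection{The recursive utility}

The utility of a strategy is $Y_0$, where
\begin{equation}\label{bsde}
Y_t=u(X_T)+\int_t^Tf_s(Z_s)\,ds-\int_t^TZ_s\cdot dW_s .
\end{equation}
A strategy $q\in M^2$ is admissible if $X\ge0$ and $u(X_T)\in L^2$. The supremum of $Y_0$ over admissible strategies is denoted by $V_{\cS}u(x)$. We use two classes of terminal utilities.
\begin{itemize}
\item $\cU$ consists of the continuous, concave, nondecreasing $u:[0,\infty)\to\R$ that are $O(x^p)$ at infinity for some $p<1$. It contains the utilities of \cite{JS}.
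\item $\cU_0$ consists of the $u\in C^2(0,\infty)$ with $u'>0$ whose relative risk aversion
\[
\rho_u(s)=-e^su''(e^s)/u'(e^s),\qquad s\in\R,
\]
is Lipschitz, bounded, and bounded below by a positive constant. We put $u(0)=u(0+)$, possibly $-\infty$. The closure of the range of $\rho_u$ is a compact interval, denoted by $J_u$.
\end{itemize}

\subsection{The ordering problem}

Given $\cR_1,\cR_2$ and $t_1,t_2>0$, write $V^{12}$ for the value of $((\cR_1,t_1),(\cR_2,t_2))$ and $V^{21}$ for that of $((\cR_2,t_2),(\cR_1,t_1))$.

\begin{definition}
$\cR_1$ precedes $\cR_2$, written $\cR_1\preceq\cR_2$, if $V^{12}u(x)\ge V^{21}u(x)$ for all $u\in\cU$ and all $t_1,t_2,x>0$.
\end{definition}

For a regime $(b,f)$ and $\rho>0$, set
\begin{equation}\label{h}
g(\pi)=b(1,\pi)+f(\pi),\qquad h(\rho)=\max_{\pi\in\R^d}\Big[g(\pi)-\frac\rho2|\pi|^2\Big],
\end{equation}
and let $\hat\pi(\rho)$ be the unique maximizer. If $\rho_u\equiv\rho$, Lemma \ref{verif} below shows that $q_t=X_t\hat\pi_t(\rho)$ is optimal and that $V_\cS u(x)=u(x\exp\int_0^Th_t(\rho)dt)$. Such an investor is indifferent to the order.

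\begin{lemma}\label{basic}
The function $\hat\pi$ is locally Lipschitz, $h'=-\frac12|\hat\pi|^2$, and $\rho|\hat\pi(\rho)|$ is nondecreasing. Either $\hat\pi\equiv0$ or $\hat\pi$ never vanishes.
\end{lemma}

\pf The maximizer $\pi=\hat\pi(\rho)$ is characterized by the fact that $\rho\pi$ is a supergradient of $g$ at $\pi$. This gives the last assertion and shows that $\rho|\pi|$ is bounded. For $\bar\pi=\hat\pi(\bar\rho)$, concavity gives $(\rho\pi-\bar\rho\bar\pi)\cdot(\pi-\bar\pi)\le0$. By the Cauchy--Schwarz inequality,
\[
\rho|\pi-\bar\pi|\le|\rho-\bar\rho|\,|\bar\pi|,\qquad
(\rho|\pi|-\bar\rho|\bar\pi|)(|\pi|-|\bar\pi|)\le0 .
\]
These give the Lipschitz property and the monotonicity. The formula for $h'$ is the envelope theorem. \eop

Call the regime \emph{idle} if $\hat\pi\equiv0$, and \emph{active} otherwise.

\section{Main results}

We first construct the value function of one regime.

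\begin{lemma}\label{pde}
Let $\cR$ be active, let $u\in\cU_0$, and let $J\supset J_u$ be a compact interval in $(0,\infty)$. There is $v\in C^{1,2}([0,\infty)\times(0,\infty))$ with $v(0,\cdot)=u$ and $v(\tau,\cdot)\in\cU_0$ for all $\tau$, such that $\rho(\tau,s):=\rho_{v(\tau,\cdot)}(s)$ lies in $J_u$ and
\begin{equation}\label{hjb}
v_\tau=xv_x\,h(\rho(\tau,\log x)).
\end{equation}
Moreover:

(i) For $\tau\ge\tau_0>0$, the Lipschitz constant of $\rho(\tau,\cdot)$ is bounded in terms of $\cR,J,\tau_0$ only.

(ii) As $\tau\to0$, uniformly in $s$,
\begin{equation}\label{short}
\rho(\tau,s)=\rho_u(s)+O(\sqrt\tau),\qquad
v(\tau,e^s)=u\big(e^{s+\tau h(\rho_u(s))+O(\tau^{3/2})}\big).
\end{equation}
The constants depend only on $\cR$, $J$ and the Lipschitz constant of $\rho_u$.
\end{lemma}

\pf We solve for $k=h(\rho)$ the equation
\begin{equation}\label{keq}
k_\tau=-h'(\rho)k_{ss}+\big[k-(1-\rho)h'(\rho)\big]k_s,\qquad \rho=h^{-1}(k),\qquad k(0,\cdot)=h(\rho_u).
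\end{equation}
By Lemma \ref{basic}, both coefficients are Lipschitz functions of $k\in h(J)$, and the first is bounded below by a positive constant. Extend them by constants outside $h(J)$, and mollify them and the initial datum. The resulting smooth, uniformly parabolic Cauchy problem has a bounded classical solution \cite[Theorem V.8.1]{LSU}. By the maximum principle it takes values in $h(J_u)$.

Let $M$ be the Lipschitz constant of the datum. Comparison with
\[
k(0,s_0)\pm M\big(\sqrt{(s-s_0)^2+\delta^2}+C(1+\delta^{-1})\tau\big),
\]
followed by the choice $\delta=\sqrt\tau$, gives $|k(\tau,s_0)-k(0,s_0)|\le CM\sqrt\tau$ for $\tau\le1$. The interior estimate of Krylov and Safonov \cite{KS} bounds a H\"older norm of $k$ away from $\tau=0$. It uses only the bounds on $k$, on the coefficients and on the ellipticity. The coefficients are then uniformly H\"older in $(\tau,s)$, so the interior Schauder estimates \cite[Chapter IV]{LSU} bound H\"older norms of $k_s,k_{ss},k_\tau$ on $\{\tau\ge\tau_0\}$. These bounds depend neither on the mollification nor on $M$. A subsequential limit solves (\ref{keq}) and satisfies (i) and the first part of (ii).

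Dividing (\ref{keq}) by $h'(\rho)$ gives $(1-\rho)_\tau=[k_s+(1-\rho)k]_s$. Hence on $\{\tau>0\}$ there is a function $\ell$ with
\[
\ell_s=1-\rho,\qquad \ell_\tau=k_s+(1-\rho)k .
\]
Then $(e^\ell)_\tau=(ke^\ell)_s$, so there is $\phi$ with $\phi_s=e^\ell$ and $\phi_\tau=ke^\ell$. As $\tau\to0$, $\ell_s$ converges uniformly to $1-\rho_u$, and $\frac d{d\tau}\int_0^1\ell\,ds$ is bounded. Thus $\ell$, and then $\phi$, converge locally uniformly. Choose the two constants of integration so that $\phi(0,s)=u(e^s)$. Then $v(\tau,e^s)=\phi(\tau,s)$ has relative risk aversion $\rho$ and solves (\ref{hjb}).

Finally, $\phi$ is constant along the curves $ds/d\tau=-k$. This and the first part of (\ref{short}) give the second part. \eop

Put $S(\tau)u=v(\tau,\cdot)$ and $D_au(x)=u(e^ax)$. For an idle regime put $S(\tau)=D_{\tau g(0)}$, which also solves (\ref{hjb}). Objects belonging to $\cR_i$ carry the index $i$.

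\begin{lemma}\label{verif}
Let $u\in\cU_0$.

(i) For every schedule, $V_\cS u=S_1(t_1)\cdots S_n(t_n)u$. The feedback $q=X\hat\pi_t(\rho)$ is optimal, where $\rho$ is the relative risk aversion of the value function at the current time and wealth.

(ii) Each $S$ is an order-preserving semigroup on $\cU_0$ that commutes with every $D_a$. It is unchanged if $(b,f)$ is replaced by $(b+f,0)$.

(iii) If $h_1\le h_2$ on $J_u$, then $S_1(\tau)u\le S_2(\tau)u$.
\end{lemma}

\pf Let $w(t,x)$ be obtained by solving (\ref{hjb}) backwards through the schedule from $w(T,\cdot)=u$. The curves in the last proof give $D_{-CT}u\le w(t,\cdot)\le D_{CT}u$. By concavity, $|w|+xw_x\le C(x^j+x^{-j})$ for some $j$, and $w_x$ is bounded when $x$ is bounded away from zero. For a positive wealth process, put $\pi=q/X$, $\bar Y=w(t,X)$ and $\bar Z=w_xq$. It\^o's formula and homogeneity give
\begin{equation}\label{ito}
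d\bar Y=-f_t(\bar Z)\,dt+\bar Z\cdot dW-Xw_x\Big[h_t(\rho)-g_t(\pi)+\frac\rho2|\pi|^2\Big]dt .
\end{equation}
The bracket is nonnegative.

Let $q$ be admissible from $x$, and use it from $x+\delta$. The new wealth exceeds the old by at least $\delta e^{-CT}$. Thus $\bar Z\in M^2$, and $\bar Y$ is a supersolution of (\ref{bsde}). The comparison theorem (\cite[Theorem 2.2]{EPQ1}, whose proof also covers super- and subsolutions) gives $Y_0\le w(0,x+\delta)$. Let $\delta\to0$.

Under the stated feedback, the equation for $\log X$ has bounded coefficients. They are Lipschitz in space, uniformly away from the right endpoint of each period. The equation therefore has a strong solution on $[0,T]$, and $X$ and $1/X$ have all moments. The strategy is admissible and the bracket vanishes. This proves (i), and also the uniqueness of $v$.

Part (ii) follows from (i), homogeneity, and the fact that (\ref{hjb}) involves only $h$. For (iii), take $w$ from $\cR_1$ and use the feedback $\hat\pi_2(\rho)$ in $\cR_2$. The bracket becomes $h_1(\rho)-h_2(\rho)\le0$, so $\bar Y$ is a subsolution. \eop

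\begin{lemma}\label{strict}
Let $\cR$ be active, let $t,x>0$, let $J\subset(0,\infty)$ be a compact interval, and let $I\subset\R$ be an interval of positive length. There is $c>0$ such that, for all $\bar u\ge u$ in $\cU_0$ with $J_u\subset J$,
\[
S(t)\bar u(x)-S(t)u(x)\ge c\inf_{s\in I}\,(\bar u-u)(e^s).
\]
\end{lemma}

\pf We may take $f=0$. If $X$ is optimal for $u$, the left side is at least $E(\bar u-u)(X_t)$. It suffices to bound $P(\log X_t\in I)$ from below. The drift of $\log X$ is bounded, and its variance rate lies between two positive constants, all depending only on $\cR$ and $J$.

Let $[s_1-a,s_1+a]\subset I$ with $a>0$. Let $y$ be $\log X$ minus the linear function of time that joins $\log x$ to $s_1$, and put $p=(a^2-y^2)^+$. The drift of $p^3$ is at least $p(c_1y^2-c_2p)$ with constants $c_1,c_2>0$. This is nonnegative for small $p$, so it is at least $-Mp^3$ for some $M$. Hence $P(\log X_t\in I)\ge a^{-6}Ep_t^3\ge e^{-Mt}$. \eop

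\begin{lemma}\label{approx}
For $u\in\cU$ there are $u_n\in\cU\cap\cU_0$ such that $V_\cS u_n\to V_\cS u$ pointwise for every schedule. For $u\in\cU_0$ there are $u_n\in\cU$ with the same property.
\end{lemma}

\pf Let $u\in\cU$ be $O(x^p)$ with $0<p<\bar p<1$. In the norm $\sup_x|u(x)|/(1+x)^{\bar p}$, piecewise linear interpolation approximates $u$ by finite sums $u(0)+\sum_ja_j\min(x/c_j,1)$ with $a_j>0$. (If $u$ is constant, add one small term.) The function $\min(x,1)$ is the uniform limit of $\int_0^xy^{-1/n}(1+y^n)^{-1}dy$, $n\ge2$, which belongs to $\cU\cap\cU_0$. This class is closed under sums, because $\rho_{u+w}=\lambda\rho_u+(1-\lambda)\rho_w$, where $\lambda=u'/(u'+w')$ satisfies $\lambda_s=\lambda(1-\lambda)(\rho_w-\rho_u)$. So there are $u_n\in\cU\cap\cU_0$ with $|u_n-u|\le\delta_n(1+x)^{\bar p}$ and $\delta_n\to0$.

For any strategy, linearizing (\ref{bsde}) bounds the difference of the two utilities by $\delta_nE^\gamma(1+X_T)^{\bar p}$. Here $P^\gamma$ is a Girsanov measure whose kernel is bounded by the Lipschitz constant of $f$. Under $P^\gamma$ the drift of $X$ is at most $C(X+|q|)$. By It\^o's formula, $e^{-C't}(1+X_t)^{\bar p}$ is then a supermartingale, with $C'$ independent of the strategy. This proves the first claim.

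For $u\in\cU_0$, the function $u_\delta=u(\cdot+\delta)$ lies in $\cU$, and $V_\cS u(x)\le V_\cS u_\delta(x)\le V_\cS u(x+\delta e^{CT})$. Since $V_\cS u$ is continuous, the second claim follows. \eop

Thus $\cR_1\preceq\cR_2$ if and only if
\begin{equation}\label{comm}
S_1(t_1)S_2(t_2)u\ge S_2(t_2)S_1(t_1)u\qquad\text{for all }u\in\cU_0,\ t_1,t_2>0 .
\end{equation}
In particular, the position of an idle regime never matters.

Now let $\cR_1,\cR_2$ be active. For $\lambda>0$ and $c\in\R$, define
\[
Q_{\lambda,c}(\tau)=D_{c\tau}S_1(\lambda\tau).
\]
These operators commute with $S_1$. The function $Q_{\lambda,c}(\tau)u$ solves (\ref{hjb}) with $h=\lambda h_1+c$, which is the function (\ref{h}) of the regime $(\lambda b_1(x,q/\sqrt\lambda)+cx,\ \sqrt\lambda f_1)$. By the verification above, $Q_{\lambda,c}$ is the semigroup of this regime, so Lemma \ref{verif}(iii) applies to it.

\begin{lemma}\label{touch}
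Let $u\in\cU_0$, $\lambda>0$ and $c\in\R$. Suppose that $h_2-\lambda h_1-c$ is nonnegative on $J_u$, vanishes at an interior point $\rho_0$ of $J_u$, and is not identically zero on $J_u$. Then for every small $t>0$ there is $x>0$ such that
\[
S_1(t)S_2(\delta)u(x)>S_2(\delta)S_1(t)u(x)\qquad\text{for all small }\delta>0 .
\]
If ``nonnegative'' is replaced by ``nonpositive'', the strict inequality is reversed.
\end{lemma}

\pf Write $Q=Q_{\lambda,c}$ and $v=S_1(t)u$. For small $t$, (\ref{short}) shows that $\rho_v$ takes values on both sides of $\rho_0$. Choose $x$ with $\rho_v(\log x)=\rho_0$.

By Lemma \ref{verif}(iii), $S_2(\delta)u\ge Q(\delta)u$. By (\ref{short}), for small $\delta$ the difference is at least $c_1\delta$ on a fixed interval, with $c_1>0$. Lemma \ref{strict} gives $c_2>0$, independent of $\delta$, such that
\[
S_1(t)S_2(\delta)u(x)\ge S_1(t)Q(\delta)u(x)+c_2\delta=Q(\delta)v(x)+c_2\delta .
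\]
By (\ref{short}) and the choice of $x$, $Q(\delta)v(x)=S_2(\delta)v(x)+O(\delta^{3/2})$. The claim follows. In the nonpositive case, exchange $Q$ and $S_2$ in the comparison. \eop

We can now state the criterion.

\begin{theorem}\label{main}
For active regimes $\cR_1,\cR_2$, the following are equivalent:

(a) $\cR_1\preceq\cR_2$;

(b) $|\hat\pi_1|/|\hat\pi_2|$ is nondecreasing on $(0,\infty)$;

(c) $\Psi=h_2\circ h_1^{-1}$ is convex.

\noindent Suppose that these hold and $u\in\cU_0$. If $|\hat\pi_1|/|\hat\pi_2|$ is constant on $J_u$, then $V^{12}u=V^{21}u$ for all durations. Otherwise $V^{12}u(x)>V^{21}u(x)$ for all $t_1,t_2,x>0$.
\end{theorem}

\pf The function $h_1$ is strictly decreasing, and $\Psi'(h_1(\rho))=|\hat\pi_2(\rho)|^2/|\hat\pi_1(\rho)|^2>0$. Hence (b) and (c) are equivalent. The rest takes three steps.

\textbf{Step 1.} (c) implies (a). Fix $u\in\cU_0$ and $t_1,t_2>0$. Let $w\in\cU_0$ satisfy $J_w\subset J_u$, and put $v=S_1(t_1)w$. By Lemma \ref{pde}(i), the Lipschitz constant of $\rho_v$ is bounded independently of $w$.

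Given $s$, let $y\mapsto\lambda y+c$ be the tangent to $\Psi$ at $h_1(\rho_v(s))$. Then $h_2\ge\lambda h_1+c$, with equality at $\rho_v(s)$, and $\lambda$ stays in a fixed compact subset of $(0,\infty)$. Lemma \ref{verif} and (\ref{short}) give, for small $\delta$,
\begin{align*}
S_1(t_1)S_2(\delta)w(e^s)&\ge S_1(t_1)Q_{\lambda,c}(\delta)w(e^s)=Q_{\lambda,c}(\delta)v(e^s)\\
&\ge v\big(e^{s+\delta h_2(\rho_v(s))-C\delta^{3/2}}\big)
\ge S_2(\delta)v\big(e^{s-C'\delta^{3/2}}\big).
\end{align*}
The last inequality also uses that $h_2(\rho_v)$ is Lipschitz. The constants and the allowed range of $\delta$ do not depend on $s$ or $w$. Thus
\[
S_1(t_1)S_2(\delta)w\ge D_{-C'\delta^{3/2}}S_2(\delta)S_1(t_1)w .
\]
Take $\delta=t_2/n$ and apply this to $w=S_2(j\delta)u$ for $j=n-1,\dots,0$. Since $S_2$ preserves order and commutes with dilations,
\[
S_1(t_1)S_2(t_2)u\ge D_{-C't_2\sqrt\delta}\,S_2(t_2)S_1(t_1)u .
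\]
Letting $n\to\infty$ proves (\ref{comm}).

\textbf{Step 2.} (a) implies (c). If $\Psi$ is not convex, it rises above its chord on some compact interval. Raise the chord until it touches the graph from above. The resulting line $\lambda y+c$ touches at an interior point, so $\lambda>0$, and it lies strictly above $\Psi$ at the endpoints. Choose $u\in\cU_0$ such that $h_1(J_u)$ is this interval. The nonpositive case of Lemma \ref{touch} contradicts (\ref{comm}).

\textbf{Step 3.} The cases of equality. If the ratio is constant on $J_u$, then $h_2=\lambda h_1+c$ there for some $\lambda>0$ and $c$. By Lemma \ref{verif}(iii), $S_2$ agrees with $Q_{\lambda,c}$ on $u$ and on $S_1(t_1)u$. This gives equality.

Otherwise, apply Lemma \ref{touch} to the tangent of $\Psi$ at an interior point of $h_1(J_u)$. There are $t<t_1$ and $\delta<t_2$ for which the inequality $S_1(t)S_2(\delta)u\ge S_2(\delta)S_1(t)u$ is strict at one point, and hence on an interval. Therefore, at every $x$,
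\begin{align*}
S_1(t_1)S_2(t_2)u&\ge S_2(t_2-\delta)S_1(t_1-t)\,S_1(t)S_2(\delta)u\\
&>S_2(t_2-\delta)S_1(t_1-t)\,S_2(\delta)S_1(t)u\ \ge\ S_2(t_2)S_1(t_1)u .
\end{align*}
The outer inequalities follow from (\ref{comm}), and the middle one from Lemma \ref{strict}, used twice. \eop

\begin{corollary}\label{sort}
Suppose that $\cR_i\preceq\cR_j$ whenever $1\le i<j\le n$. Among all schedules with given total times in these regimes, the order $\cR_1,\dots,\cR_n$ maximizes $V_\cS u(x)$ and the reverse order minimizes it, for every $u\in\cU$ and $x>0$.
\end{corollary}

\pf For $u\in\cU_0$, sort the schedule by exchanging adjacent periods, and use (\ref{comm}) and Lemma \ref{verif}. Then apply Lemma \ref{approx}. \eop

We turn to the size of the effect. No ordering of the regimes is assumed here. Let $L>0$ be a common Lipschitz constant of the functions $G_t(x,q)=b_t(x,q)+f_t(q)$, and introduce the Fenchel--Legendre transform
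\[
\tilde g_t(\nu)=\sup_{\pi\in\R^d}[g_t(\pi)-\nu\cdot\pi].
\]
Since $|g_t-G_t(0,\cdot)|\le L$ and $G_t(0,\cdot)$ is homogeneous, the effective domain $\mathcal D_t$ of $\tilde g_t$ is a nonempty compact convex subset of $\{|\nu|\le L\}$, and $|\tilde g_t|\le L$ on it.

\begin{assumption}\label{lip}
Each $\tilde g_t$ is Lipschitz on $\mathcal D_t$ with constant $\Lambda$.
\end{assumption}

This holds if the coefficients are piecewise linear, that is, minima of finitely many linear functions. Indeed, $\tilde g_t$ is then a maximum of finitely many affine functions on its domain. The three cases of \cite{JS} are of this type.

\begin{theorem}\label{size}
Let $\cS,\cS'$ be rearrangements of each other, with horizon $T$. Then
\[
V_\cS u(x)\le V_{\cS'}u(\kappa x)\qquad\text{for all }u\in\cU,\ x>0,
\]
with $\kappa=C(1+L\sqrt T)(1+L\sqrt T+LT)$. Under Assumption \ref{lip} one may take
\[
\kappa=C\big(1+L(L+\Lambda)T\big).
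\]
Here $C$ is an absolute constant.
\end{theorem}

\pf By Lemmas \ref{verif} and \ref{approx}, we may assume that $u\in\cU\cap\cU_0$ and $f=0$. We may also assume that both schedules contain the regime $b=Lq_1$: insert it at the start of both for a time $\delta$, and let $\delta\to0$ at the end. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\|\cdot\|$ for the norm of $L^2(0,T)$, and $\Theta=L\sqrt T$.

\textbf{Step 1.} Lower bounds for prices. Let $\mathcal B$ be the compact convex set of deterministic $\nu$ with $\nu_t\in\mathcal D_t$ that depend on $t$ only through the regime. We identify these sets for the two schedules. Let $\nu^0$ be the element of least norm. The inserted regime ensures that $\theta_0:=\|\nu^0\|>0$. For $\theta\ge\theta_0$ and $0<p<1$, put
\[
m(\theta)=\min_{\nu\in\mathcal B,\ \|\nu\|\le\theta}\int_0^T\tilde g_t(\nu_t)\,dt,\qquad
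c_\theta(p)=e^{-m(\theta)}\Phi\big(\Phi^{-1}(p)-\theta\big).
\]
The function $m$ is continuous, convex and nonincreasing, and it is the same for both schedules.

Take a minimizer $\nu$ and set $N=\exp(-m(\theta)-\int_0^T\nu\cdot dW-\frac12\|\nu\|^2)$. Since $b_t(x,q)\le\tilde g_t(\nu_t)x+\nu_t\cdot q$ for $x\ge0$, deflated wealth is a supermartingale. Also, among events of given probability, $E[N1_A]$ is smallest on a lower level set of $N$. Thus
\begin{equation}\label{budget}
E[NX_T]\le x,\qquad E[N1_A]\ge c_\theta(P(A))
\end{equation}
for every admissible wealth process and every event with $0<P(A)<1$.

\textbf{Step 2.} Finitely many $\theta$ suffice. Choose points $\theta_1,\dots,\theta_n$, including the endpoints, that cut $[\theta_0,\theta_0+\Theta]$ into cells of length at most $1$, on each of which $m$ is within $1$ of its chord. Since $(\log\Phi)''\ge-1$, the function $\theta\mapsto\log c_\theta(p)$ exceeds its chord by at most $9/8$ on each cell. Hence
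\begin{equation}\label{grid}
c_\theta(p)\le4\sum_{j=1}^nc_{\theta_j}(p)\qquad(\theta_0\le\theta\le\Theta,\ 0<p<1).
\end{equation}
The oscillation of $m$ is at most $2LT$, so we can take $n\le C(1+\Theta+LT)$.

Under Assumption \ref{lip}, fewer points are needed. The function $\psi(y)=m(\theta_0)-m(\theta_0+\Theta y)$ is concave and nondecreasing on $[0,1]$. For $\nu\in\mathcal B$, the minimality of $\nu^0$ gives
\[
\|\nu-\nu^0\|^2\le\|\nu\|^2-\theta_0^2\le2\Theta(\|\nu\|-\theta_0).
\]
Therefore $0\le\psi(y)\le B\sqrt y$ with $B=\sqrt2L\Lambda T$. On $[4^{-i-1},4^{-i}]$ the slopes of $\psi$ thus lie in $[0,2^{i+1}B]$.

For each $i\ge0$ with $2^{-i}B>1$, let $n_i=\lceil(2^{-i}B)^{1/2}\rceil$. Cut this interval into at most $2n_i$ cells of length at most $4^{-i}/n_i$, inside each of which the slope varies by at most $2^{i+1}B/n_i$. The distance from the chord is at most a quarter of the product of these bounds, so it is at most $1$. On the remaining interval next to $0$ we have $\psi\le1$. Summing over $i$, and refining to mesh $1$ in $\theta$, gives $n\le C(1+\Theta+\sqrt{L\Lambda T})$.

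\textbf{Step 3.} Power-utility funds. In $\cS'$, let $X^\rho$ be the terminal wealth of the strategy $q=X\hat\pi_t(\rho)$ started from $1$. The supergradient $\nu_t=\rho\hat\pi_t(\rho)$ belongs to $\mathcal B$, and $g_t(\hat\pi_t)=\tilde g_t(\nu_t)+\nu_t\cdot\hat\pi_t$. Put
\[
\sigma=\|\hat\pi(\rho)\|,\qquad\theta=\rho\sigma\in[\theta_0,\Theta],\qquad \bar m=\int_0^T\tilde g_t(\nu_t)dt\ge m(\theta).
\]
Then $X^\rho=\exp(\bar m+\theta\sigma+\sigma H-\sigma^2/2)$ with $H$ standard normal. With $a=e^{-\bar m-\sigma^2/2}$ and $z=\sigma-\theta$, we have $aX^\rho=e^{\sigma(H-z)}$. A Gaussian integral gives
\[
p:=E\min(aX^\rho,1)=\Phi(-z)+\varphi(z)M(\theta),\qquad M(\theta)=\frac{\Phi(-\theta)}{\varphi(\theta)}\ge\frac1{1+\theta}.
\]
The number $p$ is continuous in $\rho$. Since $\sigma=\theta/\rho$ and $\theta\in[\theta_0,\Theta]$, it tends to $0$ as $\rho\to0$ and to $1$ as $\rho\to\infty$. So it takes every value in $(0,1)$.

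The function $y\mapsto\Phi(\Phi^{-1}(y)-\theta)$ is positive and convex. Its derivative at $\Phi(-z)$ is $\varphi(\sigma)/\varphi(z)$. Thus $c_\theta(p)\ge e^{-\bar m}\varphi(\sigma)M(\theta)=aM(\theta)/\sqrt{2\pi}$. By (\ref{grid}), for each $p\in(0,1)$ we have found $\rho$ and $a$ with
\begin{equation}\label{fund}
E\min(aX^\rho,1)=p,\qquad a\le4\sqrt{2\pi}\,(1+\Theta)\sum_{j=1}^nc_{\theta_j}(p).
\end{equation}

\textbf{Step 4.} Combining the funds. Let $X_T$ be an admissible terminal wealth in $\cS$, started from $x$. It is an increasing limit of finite sums $\zeta=\sum_iy_i1_{A_i}$ with $y_i>0$, $A_1\supset A_2\supset\cdots$ and $p_i=P(A_i)\in(0,1)$. Choose $\rho_i,a_i$ for $p_i$ by (\ref{fund}). By (\ref{budget}), $\sum_iy_ic_{\theta_j}(p_i)\le x$ for every $j$. Hence
\[
\sum_iy_ia_i\le4\sqrt{2\pi}\,(1+\Theta)nx\le\kappa x .
\]
In $\cS'$, start from $\kappa x$ and hold the sum of the strategies of the funds $y_ia_iX^{\rho_i}$. Since $b$ is superadditive, this is admissible. Its terminal wealth is at least $\zeta'=\sum_iy_iU_i$, where $U_i=\min(a_iX^{\rho_i},1)$.

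We have $E\zeta'=E\zeta$, and the usual bound by a comonotone sum applies (see \cite{Dh}). Indeed, write $l\in[0,\sum_iy_i]$ as $\sum_iy_il_i$ with $(l_i)=(1,\dots,1,l_*,0,\dots,0)$ and $l_*\in[0,1]$. Then
\[
E(\zeta'-l)^+\le\sum_iy_iE(U_i-l_i)^+\le\sum_iy_i(1-l_i)p_i=E(\zeta-l)^+ .
\]
So $\zeta'$ is smaller than $\zeta$ in convex order, and $V_{\cS'}u(\kappa x)\ge Eu(\zeta')\ge Eu(\zeta)$. Let $\zeta\uparrow X_T$ and take the supremum over strategies. \eop

\section{Investors with ambiguity aversion}

We apply these results to the three wealth equations that \cite{JS} combines with K-ignorance.

\subsection{Linear wealth equation}

If $b(x,q)=rx+\vartheta\cdot q$, then $g-r$ is positively homogeneous for every $f$. Hence $\hat\pi(\rho)=\hat\pi(1)/\rho$. By Lemma \ref{basic} and Theorem \ref{main}, every regime precedes this one.

When $f=0$ and $r\ge0$, this special case has an elementary proof. It extends to random and nonhomogeneous coefficients in the other period.

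\begin{proposition}\label{jensen}
Let one period have $b=rx+\vartheta\cdot q$ with $r\ge0$, and $f=0$. Let the other have coefficients $b(t,\omega,x,q)$ and $f(t,\omega,y,z)$ that are uniformly Lipschitz and concave in their last two variables, with $b(\cdot,0,0)=0$ and $f(\cdot,0,0)\in M^2$. Suppose that they are progressively measurable functions of the time and the Brownian increments since the start of that period. Then, for every $u\in\cU$ and $x>0$, placing the linear period last is at least as good as placing it first.
\end{proposition}

\pf Realize both orders on the product of the Wiener spaces of the two periods. Let $E_0$ integrate over the noise of the linear period, and let $N$ be its state price density, so that $E_0N\le1$. For the other period, let $\Pi$ and $\mathcal E$ map terminal values of the wealth and utility equations to their initial values. These functionals are continuous on $L^2$. By comparison, $\Pi$ is convex and $\mathcal E$ is concave, and $\Pi(0)=0$.

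Take $\xi\ge0$ in $L^2$ of the product space. Jensen's inequality gives
\[
\Pi\big(E_0[N\xi]\big)\le E_0\big[N\,\Pi(\xi)\big],\qquad
\mathcal E\big(E_0u(\xi)\big)\ge E_0\,\mathcal E\big(u(\xi)\big).
\]
The left sides are the cost and the utility of $\xi$ when the linear period is last. The right sides are the same quantities when it is first. The replicating wealth is nonnegative in both orders, by comparison, and extra initial wealth cannot lower the value. \eop

\subsection{Higher interest rate for borrowing}

The regime of Example \ref{ex} is active exactly when $|\mu-r|>K+\varepsilon$. Associate with it the possibly empty interval
\[
I=(\mu-R-K-\varepsilon,\ \mu-r-K-\varepsilon)\cap(0,\infty).
\]
A power investor with $\rho\in I$ holds exactly her wealth in the stock.

\begin{proposition}\label{nested}
For two active regimes of Example \ref{ex}, $\cR_1\preceq\cR_2$ if and only if $I_2\subset I_1$.
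\end{proposition}

\pf If $\mu-r>K+\varepsilon$, then $\hat\pi(\rho)$ is the median of $(\mu-R-K-\varepsilon)/\rho$, $1$ and $(\mu-r-K-\varepsilon)/\rho$. If $\mu-r<-K-\varepsilon$, then $\hat\pi(\rho)=(\mu-r+K+\varepsilon)/\rho$ and $I$ is empty. In all cases, the derivative of $\log(|\hat\pi_1|/|\hat\pi_2|)$ is $(1_{I_1}-1_{I_2})/\rho$ almost everywhere. Apply Theorem \ref{main}. \eop

Raising $R$ enlarges $I$, so expensive credit should come first.

\begin{proposition}
In Example \ref{ex}, keep $\mu,r,K,\varepsilon$ constant, and let the borrowing rate $R_t\ge r$ be a step function or a continuous function on $[0,T]$. Let $R^\downarrow$ and $R^\uparrow$ be its decreasing and increasing rearrangements. The corresponding values satisfy
\[
V_{R^\uparrow}u\le V_Ru\le V_{R^\downarrow}u\qquad\text{for every }u\in\cU .
\]
\end{proposition}

\pf For step functions this is Corollary \ref{sort}. For continuous $R$, take $u\in\cU_0$ and step functions with $r\le\underline R\le R\le\overline R=\underline R+\delta$. Raising the borrowing rate by $\delta$ lowers $h$ by at most $C\delta$ on $J_u$. The value is nonincreasing in the borrowing rate, and rearrangement preserves order. Lemma \ref{verif} therefore gives
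\[
V_Ru\le V_{\underline R}u\le D_{C\delta T}V_{\overline R}u\le D_{C\delta T}V_{\overline R^\downarrow}u\le D_{C\delta T}V_{R^\downarrow}u .
\]
The value is finite and concave in $x$, hence continuous, so we may let $\delta\to0$. The other inequality is proved in the same way. The proof of Lemma \ref{approx} applies to these coefficients and extends the result to $\cU$. \eop

The same model shows that the linear rate in Theorem \ref{size} cannot be improved.

\begin{theorem}\label{sharp}
In Example \ref{ex}, take $\mu=1$ and $r=K=\varepsilon=0$. Let $R=1$ in $\cR_1$ and $R=0$ in $\cR_2$. There is $c>0$ such that, for all equal durations $t_1=t_2=t\ge1$, some $u\in\cU$ satisfies
\[
V^{21}u(ct)<V^{12}u(1).
\]
\end{theorem}

\pf Here $b_1=\min(q,x)$ and $b_2=q$. Let $B_1,B_2$ be the Brownian increments during the two regimes. Full investment during $\cR_1$ multiplies wealth by $\eta=e^{B_1+t/2}$. The state price density of $\cR_2$ is $N=e^{-B_2-t/2}$. Below, $c$ and $C$ denote positive absolute constants.

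Let $n=\lfloor\sqrt t\rfloor$. For $0\le j<n$, put
\[
\alpha_j=\frac14+\frac j{4\sqrt t}\in\Big[\frac14,\frac12\Big),\qquad\rho_j=1-\alpha_j,\qquad\beta_j=\frac{\alpha_j}{\rho_j},\qquad F_j=\frac{N^{-1/\rho_j}}{EN^{-\beta_j}} .
\]
Define the constant $l_j>0$ by
\[
H_j:=\log\big(\sqrt t\,\eta F_j/l_j\big)=(B_1-\alpha_jt)+(B_2-\beta_jt)/\rho_j .
\]
Let $P_j$ have density $e^{\alpha_jH_j}/Ee^{\alpha_jH_j}=NF_j\,\eta^{\alpha_j}/E\eta^{\alpha_j}$. Under $P_j$, the variables $B_1,B_2$ are independent and Gaussian, with means $\alpha_jt,\beta_jt$ and variance $t$. We take
\[
u(x)=\sum_ja_j\log(1+x/l_j),\qquad a_j=\frac{\sqrt t}{Ee^{\alpha_jH_j}}
=\frac{t^{\rho_j/2}\,l_j^{\alpha_j}}{E\eta^{\alpha_j}\,(EN^{-\beta_j})^{\rho_j}} .
\]

\textbf{Step 1.} The good order. Start from $1$ and stay fully invested during $\cR_1$. The events $A_j=\{0\le B_1-\alpha_jt<\sqrt t/4\}$ are disjoint. On $A_j$, replicate the claim $l_j1_{\{H_j\ge0\}}$ during $\cR_2$. Its cost is
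\[
\sqrt t\,\eta\,E_j\big[e^{-H_j}1_{\{H_j\ge0\}}\,\big|\,B_1\big]\le\eta,
\]
because the conditional density of $H_j$ is at most $1/\sqrt{2\pi t}$. So the claim is affordable. On $A_j$, this conditional density is at least $c/\sqrt t$ on $[0,1]$. Also $P_j(A_j)=\Phi(1/4)-1/2$. Hence
\begin{equation}\label{good}
V^{12}u(1)\ge\log2\sum_j\sqrt t\,E_j\big[e^{-\alpha_jH_j}1_{A_j\cap\{H_j\ge0\}}\big]\ge cn .
\end{equation}

\textbf{Step 2.} The bad order. The function $u$ satisfies $0\le-xu''\le u'$. So does $w(\tau,x)=Eu(xe^{W_\tau+\tau/2})$ as a function of $x$. Thus $q=x$ maximizes $w_x\min(q,x)+\frac12w_{xx}q^2$, and the maximum is $w_\tau$. By It\^o's formula, full investment is optimal during a final period of $\cR_1$. It remains to bound $Eu(\xi\eta)$, where $\xi\ge0$ depends only on the noise of $\cR_2$ and $E[N\xi]\le x$.

The integral of $e^{-\alpha s}\log(1+e^s)$ over $\R$ is bounded for $\alpha\in[\frac14,\frac12]$. Tilting by $\eta^{\alpha_j}$ and bounding the Gaussian density, we obtain for $y\ge0$
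\[
a_jE\log(1+y\eta/l_j)\le\frac{Ca_j}{\sqrt t}\Big(\frac y{l_j}\Big)^{\alpha_j}E\eta^{\alpha_j}
=C\Big(\frac y{\sqrt t}\Big)^{\alpha_j}(EN^{-\beta_j})^{-\rho_j}.
\]
Put $\lambda_j=\exp(-|B_2-\beta_jt|/\sqrt t)$ and $x_j=E[\lambda_jN\xi]$. The points $\beta_jt$ are at least $\sqrt t/4$ apart, so $\sum_j\lambda_j\le C$ and $\sum_jx_j\le Cx$. Since $E_j\lambda_j^{-\beta_j}\le C$, H\"older's inequality gives
\[
E\xi^{\alpha_j}\le x_j^{\alpha_j}\big(E(\lambda_jN)^{-\beta_j}\big)^{\rho_j}\le Cx_j^{\alpha_j}(EN^{-\beta_j})^{\rho_j}.
\]
Now use $y^{\alpha_j}\le y^{1/4}+y^{1/2}$, Jensen's inequality and $n\ge\sqrt t/2$:
\[
V^{21}u(x)\le C\sum_j\Big(\frac{x_j}{\sqrt t}\Big)^{\alpha_j}\le Cn\Big[\Big(\frac xt\Big)^{1/4}+\Big(\frac xt\Big)^{1/2}\Big].
\]
If $x/t$ is a small enough absolute constant, this is below the bound (\ref{good}). \eop

\subsection{Large investor}

In the large investor case of \cite{JS}, $b(x,q)=\sum_i(\mu_iq_i-\varepsilon_i|q_i|)$ and $f(z)=-\sum_iK_i|z_i|$. Then
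\[
h(\rho)=\frac{\vartheta^2}{2\rho},\qquad\vartheta^2=\sum_{i=1}^d\big((|\mu_i|-K_i-\varepsilon_i)^+\big)^2 .
\]
All these semigroups are time changes of one frictionless semigroup. For every $u\in\cU$, the value of a schedule of such regimes depends only on $\int_0^T\vartheta_t^2dt$. In this case the indifference seen in \cite{JS} is a property of the market.

A borrowing spread destroys this property, even if the spread never changes.

\begin{proposition}
Consider two regimes of Example \ref{ex} with the same $\mu$ and the same rates $R>r$. Let $K+\varepsilon$ equal $k_1$ in $\cR_1$ and $k_2$ in $\cR_2$, where $k_1<k_2<\mu-r$.

(i) If $\mu-R\le k_1$, then $\cR_1\preceq\cR_2$ and $\cR_2\not\preceq\cR_1$. All investors weakly prefer the greater ambiguity or price impact to come last.

(ii) If $\mu-R>k_1$, each order is strictly preferred for some utility in $\cU$, some durations and some initial wealth.
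\end{proposition}

\pf In case (i), $I_i=(0,\mu-r-k_i)$, so $I_2$ is a proper subset of $I_1$. In case (ii), both intervals are nonempty, and each endpoint of $I_2$ is strictly below the corresponding endpoint of $I_1$. Neither interval contains the other. Apply Proposition \ref{nested}. \eop

\begin{remark}
Apart from Proposition \ref{jensen}, our results require deterministic, homogeneous coefficients and a generator independent of $y$. We do not know a criterion for two general concave pairs $(b,f)$, or whether the linear bound in Theorem \ref{size} holds without Assumption \ref{lip}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BT} G. Barles, A. Tourin, \emph{Commutation properties of semigroups for first-order Hamilton--Jacobi equations and application to multi-time equations}, Indiana University Mathematics Journal, 50(2001), pp. 1523-1544.

\bibitem{CE} Z. Chen, L. Epstein, \emph{Ambiguity, risk, and asset returns in continuous time}, Econometrica, 70(2002), pp. 1403-1443.

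\bibitem{Co} T. Cover, \emph{Universal portfolios}, Mathematical Finance, 1(1991), pp. 1-29.

\bibitem{CC} D. Cuoco, J. Cvitani\'c, \emph{Optimal consumption choices for a `large' investor}, Journal of Economic Dynamics and Control, 22(1998), pp. 401-436.

\bibitem{CK} J. Cvitani\'c, I. Karatzas, \emph{Convex duality in constrained portfolio optimization}, The Annals of Applied Probability, 2(1992), pp. 767-818.

\bibitem{Dh} J. Dhaene, M. Denuit, M. Goovaerts, R. Kaas, D. Vyncke, \emph{The concept of comonotonicity in actuarial science and finance: theory}, Insurance: Mathematics and Economics, 31(2002), pp. 3-33.

\bibitem{EPQ1} N. El Karoui, S. Peng, M. Quenez, \emph{Backward stochastic differential equations in finance}, Mathematical Finance, 7(1997), pp. 1-71.

\bibitem{EPQ} N. El Karoui, S. Peng, M. Quenez, \emph{A dynamic maximum principle for the optimization of recursive utilities under constraints}, The Annals of Applied Probability, 11(2001), pp. 664-693.

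\bibitem{GLZ} C. Gollier, J. Lindsey, R. Zeckhauser, \emph{Investment flexibility and the acceptance of risk}, Journal of Economic Theory, 76(1997), pp. 219-241.

\bibitem{HKT} G. Heyne, M. Kupper, L. Tangpi, \emph{Portfolio optimization under nonlinear utility}, arXiv:1504.03931, 2015.

\bibitem{Hu} M. Hu, \emph{The independence under sublinear expectations}, arXiv:1107.0361, 2011.

\bibitem{JS} S. Ji, X. Shi, \emph{Recursive utility optimization with concave coefficients}, arXiv:1607.00721, 2016.

\bibitem{KZ} S. K\"allblad, T. Zariphopoulou, \emph{On the Black's equation for the risk tolerance function}, arXiv:1705.07472, 2017.

\bibitem{KLS} I. Karatzas, J. Lehoczky, S. Shreve, \emph{Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon}, SIAM Journal on Control and Optimization, 25(1987), pp. 1557-1586.

\bibitem{KS} N. Krylov, M. Safonov, \emph{A certain property of solutions of parabolic equations with measurable coefficients}, Mathematics of the USSR-Izvestiya, 16(1981), pp. 151-164.

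\bibitem{LSU} O. Ladyzhenskaya, V. Solonnikov, N. Ural'tseva, \emph{Linear and quasi-linear equations of parabolic type}, American Mathematical Society, 1968.

\bibitem{Ni} M. Nisio, \emph{On a non-linear semi-group attached to stochastic optimal control}, Publications of the Research Institute for Mathematical Sciences, 12(1976), pp. 513-537.

\bibitem{SZ} M. Spence, R. Zeckhauser, \emph{The effect of the timing of consumption decisions and the resolution of lotteries on the choice of lotteries}, Econometrica, 40(1972), pp. 401-403.

\bibitem{Xia} J. Xia, \emph{Risk aversion and portfolio selection in a continuous-time model}, SIAM Journal on Control and Optimization, 49(2011), pp. 1916-1937.

\end{thebibliography}
\end{document}
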